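\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bd}{\mathrm b}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Equilibrium-Preserving Quenched Growth]{Equilibrium-Preserving Quenched Growth of Normal Matrices and Singular Growth Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider all rules that add $M$ points to a frozen $N$-point normal-matrix spectrum and return exactly the ensemble of rank $N+M$. Such rules exist, and for a regular analytic droplet their batches converge weakly to harmonic measure whenever $1\ll M\ll N$. For these droplets we find the batch size at which the convergence can be strengthened. If $M\ll\sqrt N$, then for every such rule the law of the conformal angle of a new eigenvalue, given the old spectrum, is asymptotically singular to harmonic measure. If $\sqrt N\ll M\ll N$, some rule makes it converge in total variation. For $M\le\sqrt N$, its least possible mean relative entropy lies between $(\frac18-\varepsilon)\log(N/M^2)-C_\varepsilon$ and $\frac14\log(N/M^2)+C$. In particular, the ensemble cannot be grown by attaching single eigenvalues according to harmonic measure, even approximately in total variation.
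\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large normal random matrix occupies a planar droplet. When the rank is raised at fixed weight, the mean density gained by the droplet is exterior harmonic measure \cite{ABWZ,HM}. In diffusion-limited aggregation, harmonic measure has a stronger role: it is the conditional law of the next particle, given the aggregate \cite{WS}.

Alekseev \cite{Ale} compared two ways to pass from $N$ to $N+M$ eigenvalues. Equilibrium growth keeps the normal-matrix law but resamples every eigenvalue. Quenched growth keeps the old spectrum $Y$ and samples $M$ new charges in its field, without requiring the result to be in equilibrium. For a regular analytic droplet and $\log N\ll M\ll N$, that paper proves that the quenched batch converges weakly to harmonic measure, conditionally on $Y$. It leaves open how to repeat the step and how to relate it to the attachment of particles.

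The strongest improvement one could ask for is a rule with three properties. The old eigenvalues stay fixed. The enlarged spectrum is exactly in equilibrium, so that the step can be repeated. Given $Y$, a new eigenvalue attaches according to harmonic measure. We call a rule \emph{exact} if it has the first two properties. Exact rules exist, and all of them have the weak harmonic-measure limit for $1\ll M\ll N$.

Our main result locates the threshold for the third property at
\[
M\asymp\sqrt N .
\]
Call the conditional law of the conformal angle of a new eigenvalue the \emph{growth measure}, and assume that the droplet is regular and analytic. For $M\ll\sqrt N$, the growth measure of \emph{every} exact rule is asymptotically singular to harmonic measure. For $\sqrt N\ll M\ll N$, we construct an exact rule whose growth measure converges in total variation. Below the threshold, we also show that the least possible relative entropy has order $\log(N/M^2)$. The constants in the two entropy bounds differ by a factor of two.

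The obstruction is a sum rule. The moments of the spectrum have nearly the same variance at ranks $N$ and $N+M$. The fluctuations brought by the new points must therefore be cancelled by a negative correlation with the old points. Adding this constraint over the angular frequencies between $M$ and $\sqrt N$ forces the new eigenvalues, on average, into places where the old spectrum is depleted. Such places carry little harmonic measure.

Exact rules are monotone couplings of nested determinantal processes. Their existence is due to Lyons \cite{Lyons03}, and in the continuum to Goldman \cite{Goldman} and Lyons \cite{Lyons14}. M\o ller and O'Reilly \cite[Lemma~1]{MO} identify the unconditional law of a single added point. These results do not describe its conditional law. Our entropy upper bound uses a coupling with a pointwise density bound. The idea of taking quantum amplitudes as capacities in a flow problem comes from Aaronson \cite{Aaronson}.

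Smooth statistics of the spectrum have Gaussian fluctuations \cite{RV,AHM15}. Bourgade, Dubach, Hartung and Keles \cite{BDHK} obtained precise Laplace transforms on scales at least $N^{-1/2+\kappa}$, including at the edge. To reach the threshold we need a rougher estimate down to a constant multiple of $N^{-1/2}$. We derive it from H\"ormander's inequality, in the spirit of \cite{Berman,AHM10}. The singularity proof adapts the barrier arguments of Gaussian multiplicative chaos \cite{DRSV,Berestycki}.

Section~\ref{sec:rules} introduces exact rules, and Section~\ref{sec:theorems} states the two theorems. Section~\ref{sec:lower} proves the bounds valid for all rules, and Section~\ref{sec:upper} proves the existence statements. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app} proves the Laplace estimate.

\section{The normal-matrix ensemble and exact growth rules}\label{sec:rules}

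Let $dA$ be area measure divided by $\pi$, and let $\Delta=\partial\bar\partial$. Throughout, $Q$ is $1$-admissible in the sense of \cite{HW}, as in \cite{Ale}. That is, $Q\in C^2(\CC)$, $\liminf_{z\to\infty}Q(z)/\log|z|>1$, and $Q$ is real analytic and strictly subharmonic near its droplet $D$. The droplet equals the coincidence set and is bounded by a smooth Jordan curve. We take $N$ large. Constants $C,c>0$ depend only on $Q$ unless indicated.

Let $u_j$ be $e^{-NQ}$ times the orthonormal polynomial of degree $j$ for $e^{-2NQ}dA$, and let $h_j$ be the squared norm of the monic one. Write $\Pi_n$ for the projection of $L^2(dA)$ onto the span of $u_0,\dots,u_{n-1}$, $K_n$ for its kernel, and $R_n(z)=K_n(z,z)$. The rank-$n$ ensemble $\PP_n$ has density
\begin{equation}\label{eq:Pn}
P_n=|\Psi_n|^2=\frac{\prod_{i<j}|z_i-z_j|^2e^{-2N\sum_iQ(z_i)}}{h_0\cdots h_{n-1}},
\qquad \Psi_n=\det[u_j(z_i)],
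\end{equation}
with respect to $dA^{\otimes n}/n!$. The symbols $\Pi_\bd,R_\bd,\Psi_\bd,P_\bd$ denote the same objects for the \emph{band} $u_N,\dots,u_{N+M-1}$.

\subsection{The droplet and its orbitals}
For $t$ in an interval $[1-\varepsilon_0,1+\varepsilon_0]$, the droplets $D_t$ of mass $t$ have analytic boundaries, which move outward smoothly with positive speed. The equilibrium measure is $\mu_t=2\Delta Q\,\mathbf 1_{D_t}dA$. The obstacle solution
\[
\widehat Q_t(z)=\int\log|z-w|\,d\mu_t(w)+C_t
\]
is $C^{1,1}$ and equals $Q$ on $D_t$. The constant $C_t$ is smooth in $t$. Put $d_t(z)=\dist(z,\partial D_t)$. Off $D_t$ we have $Q-\widehat Q_t\ge c\min(d_t^2,1)(1+\log^+|z|)$. Let $\varphi_t$ be the exterior conformal map and $r_t$ the capacity of $D_t$.

Write $\varphi=\varphi_1$ and $x=\log|\varphi|$, and assume that $0$ is an interior point of $D$. Fix a small $x_0>0$ such that $\varphi$ continues conformally to $\{x>-3x_0\}$. The angle $\Theta$ is $\arg\varphi$ on $\{x>-2x_0\}$ and $\arg z$ elsewhere. In this coordinate, harmonic measure $\omega_D$ becomes $\omega=d\theta/2\pi$.

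We use the expansion of Hedenmalm and Wennman \cite{HW}, which is uniform for $t=n/N$ in the above interval. Up to $O(1/N)$ in $L^2(dA)$, the orbital $u_n$ is a smooth cutoff of
\[
N^{1/4}\sqrt{\varphi_t'}\,\mathcal B_t\,\varphi_t^{\,n}e^{N(\mathcal Q_t-Q)} .
\]
Here $\mathcal Q_t$ and $\mathcal B_t\ne0$ are bounded and holomorphic near $\overline{\CC\setminus D_t}$, with $\Re\mathcal Q_t=Q$ and $|\mathcal B_t|^2=(\Delta Q/\pi)^{1/2}$ on $\partial D_t$. Outside $D_t$ the formula holds pointwise with relative error $O(1/N)$. Evaluating it at infinity, as in \cite[Section~4.1]{Ale}, gives
\begin{equation}\label{eq:h}
\log h_n=-2NC_t-\tfrac12\log N+O(1).
\end{equation}
The submean inequality on discs of radius $N^{-1/2}$ turns the $L^2$ error into a pointwise error $O(N^{-1/2})$. Hence
\begin{equation}\label{eq:ridge}
|u_n(z)|^2\le C\sqrt N\,e^{-cNd_t(z)^2}+CN^{-1}(1+|z|)^{-5}.
\end{equation}
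Laplace's method then gives the angular densities of $|u_n|^2dA$:
\begin{equation}\label{eq:angle}
\tfrac1{2\pi}+O(N^{-1/2})\ \text{ for }\arg\varphi_t\text{ in a fixed collar},
\qquad
\tfrac1{2\pi}+O(N^{-1/2}+|t-1|)\ \text{ for }\Theta .
\end{equation}

We also need two standard kernel bounds \cite{AHM10,HW}:
\begin{equation}\label{eq:R}
R_n\le 2N\Delta Q+C\sqrt N\ \text{ on }D_t,
\qquad R_n\le CNe^{-2N(Q-\widehat Q_t)}\ \text{ on }\CC .
\end{equation}
The first is the mean value inequality with $Q$ expanded to second order, and the second follows by the maximum principle. Since $R_ndA$ and $N\mu_t$ have equal mass, they imply
\begin{equation}\label{eq:Rmass}
\int_{\CC\setminus D_t}(N^{-1/2}+d_t)R_n\,dA\le C,
\qquad \|R_ndA-N\mu_t\|_1\le C\sqrt N,
\end{equation}
where $\|\cdot\|_1$ is the variation norm.

\subsection{Exact rules}
An \emph{exact rule} is a conditional law for $Z=\{z_1,\dots,z_M\}$ given $Y\sim\PP_N$ such that
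\[
X=Y\cup Z\sim\PP_{N+M}.
\]
Subtracting intensities shows that $Z$ has mean intensity $R_\bd$ under every exact rule.

The quenched rule of \cite{Ale} normalizes the weight $P_{N+M}(Y\cup Z)/P_N(Y)$ separately for each $Y$. The next proposition gives an exact rule that lies below twice the geometric mean of this weight and the band density.

\begin{proposition}[A dominated exact rule]\label{prop:dominated}
For $M\le\varepsilon_0N$ there is an exact rule whose conditional density with respect to $dA^{\otimes M}/M!$ satisfies
\begin{equation}\label{eq:dominated}
f(Z\mid Y)\le 2\left(\frac{P_{N+M}(Y\cup Z)}{P_N(Y)}\,P_\bd(Z)\right)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We use the theorem of Kellerer and Strassen \cite{Kellerer,Strassen}. Two probability measures $\PP,\PP'$ on Polish spaces have a coupling bounded by a finite measure $\Gamma$ if and only if $\PP(A)+\PP'(B)\le1+\Gamma(A\times B)$ for all Borel sets $A,B$.

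Write $dY=dA^{\otimes N}/N!$ and $dZ=dA^{\otimes M}/M!$. Let $\Gamma$ be the image of
\[
2\,|\Psi_N(Y)\Psi_\bd(Z)\Psi_{N+M}(Y,Z)|\,dY\,dZ
\]
under $(Y,Z)\mapsto(Y,Y\cup Z)$. It is finite by the Cauchy--Schwarz inequality. The operator $\mathcal WF=F\wedge\Psi_\bd$ on antisymmetric functions is a product of fermionic creation operators, and is therefore a contraction. It maps the unit vector $\Psi_N$ to the unit vector $\Psi_{N+M}$, so $\mathcal W^*\Psi_{N+M}=\Psi_N$.

Put $v=\mathcal W(\mathbf 1_A\Psi_N)$, $v'=\mathbf 1_B\Psi_{N+M}$ and $s=\PP_N(A)+\PP_{N+M}(B)$. Then $\langle v+v',\Psi_{N+M}\rangle=s$ and $\|v\|^2+\|v'\|^2\le s$. Moreover,
\[
\langle v,v'\rangle=\int\mathbf 1_A(Y)\mathbf 1_B(Y\cup Z)\,\Psi_N(Y)\Psi_\bd(Z)\overline{\Psi_{N+M}(Y,Z)}\,dY\,dZ .
\]
Thus $s^2\le\|v+v'\|^2\le s+\Gamma(A\times B)$. Since $s-1\le s^2-s$, a coupling bounded by $\Gamma$ exists. Dividing by $P_N(Y)$ gives \eqref{eq:dominated}.
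\end{proof}

Weak convergence does not distinguish between exact rules.

\begin{proposition}[Weak limit of exact rules]\label{prop:weak}
For $M\le\varepsilon_0N$, every exact rule and every real $1$-Lipschitz function $f$,
\[
\E\,\frac1M\sum_a d_1(z_a)\le C\Bigl(\frac1{\sqrt N}+\frac MN\Bigr),
\qquad
\E\Bigl|\frac1M\sum_af(z_a)-\int f\,d\omega_D\Bigr|^2\le C\Bigl(\frac1M+\frac MN\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:ridge} and \eqref{eq:angle}, the Wasserstein distance from $M^{-1}R_\bd dA$ to $\omega_D$ is $O(N^{-1/2}+M/N)$. This proves the first bound and controls the mean in the second, because $N^{-1/2}\le1/M+M/N$. The sum over $Z$ is the difference of the sums over $X$ and $Y$. By \eqref{eq:h}, each of these has variance
\[
\tfrac12\iint|f(z)-f(w)|^2|K_n(z,w)|^2dA\,dA\le\|(1-\Pi_n)z\Pi_n\|_\HS^2=h_n/h_{n-1}\le C .\qedhere
\]
\end{proof}

\section{The growth measure of one batch}\label{sec:theorems}

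The growth measure of an exact rule is the random probability measure
\[
\nu_Y=\E\Bigl[\frac1M\sum_{a=1}^M\delta_{\Theta(z_a)}\Bigm|Y\Bigr]
\]
on the circle. By \eqref{eq:angle}, its average over $Y$ tends to $\omega$ in total variation whenever $M/N\to0$. The following theorem describes what happens before averaging. We write $d_{\rm TV}(\nu,\omega)=\sup_A|\nu(A)-\omega(A)|$.

\begin{theorem}[Threshold for attachment by harmonic measure]\label{thm:threshold}
Let $Q$ be $1$-admissible and let $M=M_N\ge1$.
\begin{enumerate}
\item[(a)] If $M/\sqrt N\to0$, then every sequence of exact rules satisfies
\[
\E\,d_{\rm TV}(\nu_Y,\omega)\longrightarrow1 .
\]
\item[(b)] If $M/\sqrt N\to\infty$ and $M/N\to0$, then some sequence of exact rules satisfies
\[
\E\,d_{\rm TV}(\nu_Y,\omega)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

In case (a), the old spectrum determines a part of the boundary that has vanishing harmonic measure and receives all but a vanishing fraction of the batch. The second theorem measures this concentration by the relative entropy $H(\nu\mid\omega)=\int\log(d\nu/d\omega)\,d\nu$.

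\begin{theorem}[Entropy of the growth measure]\label{thm:entropy}
Let $Q$ be $1$-admissible and $\varepsilon>0$. For large $N$ and all $1\le M\le\sqrt N$,
\[
\Bigl(\frac18-\varepsilon\Bigr)\log\frac N{M^2}-C_\varepsilon
\ \le\ \inf_{\text{\rm exact rules}}\E\,H(\nu_Y\mid\omega)\ \le\ \frac14\log\frac N{M^2}+C .
\]
The upper bound holds for the rule of Proposition~\ref{prop:dominated}.
\end{theorem}

\begin{remark}[One eigenvalue at a time]
The boundary consists of about $\sqrt N$ microscopic arcs. For $M=1$, the optimal rule loses between a quarter and a half of the entropy $\log\sqrt N$, up to lower-order terms. Informally, its information dimension lies between $1/2$ and $3/4$, while that of harmonic measure is $1$.
\end{remark}

\section{Proof of the lower bounds}\label{sec:lower}

We first introduce edge modes and state their Gaussian behaviour (Section~\ref{sec:modes}). Comparing their variances at the two ranks gives the sum rule (Section~\ref{sec:sum}). The entropy bound follows by duality (Section~\ref{sec:entropylower}), and singularity follows from a barrier on finitely many scales (Section~\ref{sec:singular}). In this section $M\le\sqrt N$ and the exact rule is arbitrary.

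\subsection{Edge modes}\label{sec:modes}
The following form of H\"ormander's estimate is standard; compare \cite{AHM10}.

\begin{lemma}\label{lem:hormander}
Let $t=n/N\in[1-\varepsilon_0,1+\varepsilon_0]$. Let $f\in C^2(\CC)$ be real, bounded and harmonic off $D_t$, and suppose that $\Phi=2NQ-f$ has $\Delta\Phi>0$ on $D_t$. If $\psi$ is locally Lipschitz, holomorphic off $D_t$ and $O(|z|^{n-1})$, then
\[
\inf_{\deg q<n}\int|\psi-q|^2e^{-\Phi}dA\le\int_{D_t}\frac{|\bar\partial\psi|^2}{\Delta\Phi}e^{-\Phi}dA .
\]
\end{lemma}

\begin{proof}
The $C^{1,1}$ weight $\widehat\Phi=2N\widehat Q_t-f$ is subharmonic, lies below $\Phi$, and equals $\Phi$ on $D_t$. H\"ormander's theorem solves $\bar\partial v=\bar\partial\psi$ with $\int|v|^2e^{-\widehat\Phi}dA$ bounded by the right side. Near infinity, $v$ is holomorphic and $e^{-\widehat\Phi}\asymp|z|^{-2n}$, so $v=O(|z|^{n-2})$. The entire function $q=\psi-v$ is therefore a polynomial of degree less than $n$.
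\end{proof}

Take $f=0$, and let $G$ be bounded, Lipschitz and holomorphic off $D_t$. The lemma and \eqref{eq:R} give
\begin{equation}\label{eq:hankel}
\|(1-\Pi_n)G\Pi_n\|\le\frac{C\|\nabla G\|_\infty}{\sqrt N},
\qquad
\|(1-\Pi_n)G\Pi_n\|_\HS^2\le C\int_{D_t}|\nabla G|^2dA .
\end{equation}
The last Hilbert--Schmidt norm squared is the variance of $\sum_iG(z_i)$ under $\PP_n$.

We now fold both sides of the boundary into the unit disc. Fix a smooth function $\varrho\ge0$ with $\varrho(s)=s+1$ for $s\ge0$ and $\varrho(s)=-s$ for $s\le-1$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ for $x\ge-x_0$ and $0$ for $x\le-3x_0/2$. Set
\[
\zeta=\chi(x)\exp\bigl(-N^{-1/2}\varrho(\sqrt Nx)-i\Theta\bigr),
\]
extended by zero to the rest of $D$. Then $|\zeta|\le1$, and $\zeta$ is a constant multiple of $1/\varphi$ off $D$. It equals $\bar\varphi$ for $-x_0\le x\le-N^{-1/2}$. On $D$ we have
\begin{equation}\label{eq:zeta}
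|\nabla\zeta|\le C,\qquad|\nabla^2\zeta|\le C+C\sqrt N\,\mathbf 1_{\{x\ge-N^{-1/2}\}} .
\end{equation}
For a random configuration $W$, define the centred modes
\[
p_m(W)=\sum_{z\in W}\zeta(z)^m-\E\sum_{z\in W}\zeta(z)^m .
\]
Thus $p_m(X)=p_m(Y)+p_m(Z)$. By \eqref{eq:hankel}, for $m\le\sqrt N$,
\begin{equation}\label{eq:pZ}
\E|p_m(Z)|^2\le2\E|p_m(X)|^2+2\E|p_m(Y)|^2\le Cm .
\end{equation}

\begin{proposition}[Laplace transform of the edge modes]\label{prop:laplace}
For each $\varepsilon>0$ there is $\eta\in(0,1)$ such that the following holds for large $N$. Let $W\sim\PP_n$ with $N\le n\le N+\sqrt N$. Let $g_m\in\CC$ vanish for $m>\eta\sqrt N$ and satisfy $\sum m|g_m|\le\eta\sqrt N$. Then
\[
\Bigl|\log\E\exp\Bigl(2\Re\sum_{m\ge1}g_mp_m(W)\Bigr)-\sum m|g_m|^2\Bigr|
\le\varepsilon\sum m|g_m|^2+C\sum|g_m|^2,
\]
with $C$ independent of $\varepsilon$.
\end{proposition}

The proof is in Appendix~\ref{app}.

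\subsection{The sum rule}\label{sec:sum}

\begin{lemma}\label{lem:sum}
For every exact rule and every $m\ge1$,
\[
2\Re\E\bigl[p_m(Y)\overline{p_m(Z)}\bigr]=-\E|p_m(Z)|^2+O(Mm^2/N).
\]
\end{lemma}

\begin{proof}
Put $G=\zeta^m$. Since $\Pi_{N+M}=\Pi_N+\Pi_\bd$, the variance formula gives
\[
\E|p_m(X)|^2-\E|p_m(Y)|^2=\|(1-\Pi_{N+M})G\Pi_\bd\|_\HS^2-\|\Pi_\bd G\Pi_N\|_\HS^2 .
\]
Both operators have rank at most $M$, and by \eqref{eq:hankel} both have norm at most $Cm/\sqrt N$. Now expand $|p_m(Y)+p_m(Z)|^2$.
\end{proof}

To add these identities we use the Fej\'er kernels
\[
F_s(w)=1+2\Re\sum_{m\ge1}(1-m/s)_+w^m,\qquad |w|\le1,\quad s\ge1 .
\]
They are nonnegative and have mean $1$ on each circle about the origin. For $M<L\le\sqrt N$, set $\ell=\log(L/M)$ and
\[
c_m=2\int_M^L\Bigl(1-\frac ms\Bigr)_+\frac{ds}{s^2},
\qquad
\kappa(w)=\Re\sum_{m\ge1}c_mw^m=\int_M^L\bigl(F_s(w)-1\bigr)\frac{ds}{s^2}.
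\]
The sequence $c_m$ is nonincreasing and satisfies $c_m\le1/m$. It equals $(1-m/L)^2/m$ for $M\le m\le L$ and vanishes for $m\ge L$. Consequently
\begin{equation}\label{eq:kappa}
\kappa(1)=\ell+O(1),\qquad\sum mc_m^2=\ell+O(1),\qquad\kappa\ge-\frac1M,\qquad|\nabla\kappa|\le L .
\end{equation}

Since $M\le\sqrt N$, the bound \eqref{eq:ridge} gives $R_\bd\le CM(\sqrt Ne^{-cNx^2}+1/N)$ for $|x|\le x_0$. Off this collar, $|\zeta|\le e^{-x_0}$, so $F_s(\zeta\bar w)\le C$. Integrating first over the angle yields, uniformly for $|w|\le1$,
\begin{equation}\label{eq:band}
\int F_s(\zeta\bar w)R_\bd\,dA\le CM,\qquad
\int\kappa(\zeta\bar w)R_\bd\,dA\le C,\qquad
\int(1-|\zeta|)R_\bd\,dA\le\frac{CM}{\sqrt N}.
\end{equation}

The field
\[
T(Y,w)=\Re\sum_mc_m\,p_m(Y)\bar w^m
\]
measures the excess of old eigenvalues near $w$, summed over the scales between $1/L$ and $1/M$. Write $\zeta_a=\zeta(z_a)$.

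\begin{lemma}[Depletion at the new points]\label{lem:depletion}
For every exact rule,
\[
\E\,\frac1M\sum_aT(Y,\zeta_a)\le-\frac\ell2+C .
\]
\end{lemma}

\begin{proof}
Since $p_m(Y)$ is centred and $L^2\le N$, Lemma~\ref{lem:sum} gives
\[
\E\sum_aT(Y,\zeta_a)=-\frac12\sum_mc_m\E|p_m(Z)|^2+O(M).
\]
The sum on the right equals
\[
\E\sum_{a,b}\kappa(\zeta_a\bar\zeta_b)-\iint\kappa\bigl(\zeta(z)\overline{\zeta(z')}\bigr)R_\bd(z)R_\bd(z')\,dA\,dA .
\]
By \eqref{eq:band}, the double integral is at most $CM$. By \eqref{eq:kappa}, the terms with $a\ne b$ contribute at least $-M$. Finally, $\kappa(|\zeta_a|^2)\ge\kappa(1)-2L(1-|\zeta_a|)$, so the diagonal contributes at least $M(\ell-C)$ in expectation.
\end{proof}

\subsection{The entropy lower bound}\label{sec:entropylower}
Take $\varepsilon<1$, let $\eta$ be given by Proposition~\ref{prop:laplace}, and set $L=\eta\sqrt N$. We may assume $M<L$, since otherwise the bound is trivial. To remove the radial coordinate, put
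\[
T^*(Y,\theta)=\max_{0\le\rho\le1}\bigl(-T(Y,\rho e^{-i\theta})\bigr).
\]
Lemma~\ref{lem:depletion}, the entropy inequality and Jensen's inequality give
\begin{equation}\label{eq:DV}
\frac\ell2-C\le\E\int T^*d\nu_Y\le\E H(\nu_Y\mid\omega)+\log\int\E e^{T^*(Y,\theta)}d\omega(\theta).
\end{equation}

Fix $\theta$ and regard $T$ as a function of $\rho$. It vanishes at $\rho=0$, so
\[
e^{T^*}\le1+\int_0^1|\partial_\rho T|e^{-T}d\rho .
\]
Write $\partial_\rho T=\kappa'(\rho)U$, where
\[
U=\Re\sum_ma_mp_m(Y)e^{im\theta},\qquad a_m=mc_m\rho^{m-1}/\kappa'(\rho).
\]
We have $\sum a_m=1$. Since $c_j\rho^{j-1}$ is nonincreasing in $j$, we also have $\kappa'(\rho)\ge\frac12m^2c_m\rho^{m-1}$. Hence $ma_m\le2$ and $\sum ma_m^2\le2$.

Use $|U|\le\cosh U$, and apply Proposition~\ref{prop:laplace} to $g_m=\frac12(-c_m\rho^m\pm a_m)e^{im\theta}$. These coefficients satisfy $\sum m|g_m|\le L$ and $\sum|g_m|^2\le C$. We obtain
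\[
\E\bigl[|U|e^{-T}\bigr]\le C\exp\Bigl\{\frac{1+\varepsilon}4\bigl(\sqrt{\ell+C}+\sqrt2\bigr)^2\Bigr\}.
\]
Since $\int_0^1\kappa'd\rho=\ell+O(1)$, it follows that $\log\E e^{T^*}\le(\frac14+\varepsilon)\ell+C_\varepsilon$. Now \eqref{eq:DV} gives
\[
\E H(\nu_Y\mid\omega)\ge(\tfrac14-\varepsilon)\ell-C_\varepsilon,
\qquad \ell=\tfrac12\log(N/M^2)+\log\eta .
\]
This is the lower bound of Theorem~\ref{thm:entropy}.\qed

\subsection{Singularity}\label{sec:singular}
We prove Theorem~\ref{thm:threshold}(a). Fix an integer $J$ and $\tau\ge2$. For $1\le j\le J$, put $\ell_j=\tau^j$ and $L_j=Me^{\ell_j}=o(\sqrt N)$. Let $c_m^{(j)}$, $\kappa_j$ and $T_j$ be the objects above with $L=L_j$.

At level $j$, divide the circle into $\lceil2\pi L_j\rceil$ equal arcs. For an arc $I$ with midpoint $\theta_I$, put $w_I=e^{-i\theta_I}$. Call $I$ \emph{raised} if
\[
T_j(Y,w_I)\ge\sqrt{\ell_j}.
\]
Let $A_Y$ be the union of the raised arcs of all levels. We show that $A_Y$ carries most of the harmonic measure, but that the new points avoid it.

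Fix $\theta$, let $I_j$ be the level-$j$ arc containing it, and put $\xi_j=T_j(Y,w_{I_j})/\sqrt{\ell_j}$. For $i<j$ we have $\sum_m mc_m^{(i)}c_m^{(j)}\le\ell_i+C$. Proposition~\ref{prop:laplace} and \eqref{eq:kappa} therefore give, for each $\lambda\in\mathbb R^J$,
\[
\limsup_{N\to\infty}\,\sup_\theta\Bigl|\log\E e^{\lambda\cdot\xi}-\frac{|\lambda|^2}4\Bigr|\le C_J|\lambda|^2\tau^{-1/2}.
\]
As $N\to\infty$ and then $\tau\to\infty$, the $\xi_j$ thus converge in law to independent centred Gaussians of variance $1/2$, uniformly in $\theta$. If $p>0$ is the probability that such a variable exceeds $1$, then
\begin{equation}\label{eq:large}
\liminf_{\tau\to\infty}\liminf_{N\to\infty}\E\,\omega(A_Y)\ge1-(1-p)^J .
\end{equation}

Call a new point \emph{close} if $1-|\zeta_a|\le1/L_J$. By \eqref{eq:band}, the expected number of other new points is $o(M)$. Let $n_I$ count the close points with angle in $I$.

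Suppose that a level-$j$ arc $I$ is raised and $n_I\ge1$. We have
\[
T_j(X,w_I)=T_j(Y,w_I)+\sum_a\kappa_j(\zeta_a\bar w_I)-\int\kappa_j(\zeta\bar w_I)R_\bd\,dA .
\]
A close point in $I$ has $|\zeta_a\bar w_I-1|\le2/L_j$, so it contributes at least $\ell_j-C$ to the sum. The other points contribute at least $-1$ in total, and the integral is at most $C$. Hence
\begin{equation}\label{eq:barrier}
T_j(X,w_I)\ge\ell_j+\sqrt{\ell_j}-C .
\end{equation}
This event is rare because $X$ is in equilibrium. Proposition~\ref{prop:laplace} with $\varepsilon=1/\ell_J$ gives $\E e^{2T_j(X,w_I)}\le Ce^{\ell_j}$ for large $N$. So \eqref{eq:barrier} has probability at most $C\exp(-\ell_j-2\sqrt{\ell_j})$. The expected number of raised level-$j$ arcs with $n_I\ge1$ is therefore at most $CMe^{-2\sqrt{\ell_j}}$.

It remains to exclude crowding in these arcs. We have $F_M(1)=M$ and $|\nabla F_M|\le M^2$. Two close points in one level-$j$ arc satisfy $|\zeta_a\bar\zeta_b-1|\le3/L_j$, so $F_M(\zeta_a\bar\zeta_b)\ge M/2$. By positivity of $F_M$, \eqref{eq:band} and \eqref{eq:pZ},
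\[
\frac M2\,\E\sum_In_I^2\le\E\sum_{a,b}F_M(\zeta_a\bar\zeta_b)\le CM^2+2\sum_{m<M}\E|p_m(Z)|^2\le CM^2 .
\]
The Cauchy--Schwarz inequality now bounds the expected number of close points in raised level-$j$ arcs by $CMe^{-\sqrt{\ell_j}}$. Consequently
\[
\limsup_{N\to\infty}\E\,\nu_Y(A_Y)\le C\sum_{j\ge1}e^{-\tau^{j/2}} .
\]
Combine this with \eqref{eq:large} and $d_{\rm TV}(\nu_Y,\omega)\ge\omega(A_Y)-\nu_Y(A_Y)$. Letting $\tau\to\infty$ and then $J\to\infty$ completes the proof.\qed

\section{Proof of the upper bounds}\label{sec:upper}

By \eqref{eq:dominated}, the entropy of the dominated rule is controlled by the change of $\E\log P_n$ with the rank. We estimate this change in Section~\ref{sec:energy} and apply it in Section~\ref{sec:entropyupper}. Section~\ref{sec:smooth} treats large batches by resampling.

\subsection{The energy of one more eigenvalue}\label{sec:energy}
For the Ginibre ensemble, the mean logarithmic energy is known exactly \cite{CDY}. For general $Q$ we need its increment up to a bounded error.

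\begin{lemma}\label{lem:energy}
Let $e_n$ be the mean of $\log P_n$ under $\PP_n$. For $N\le n\le N+\sqrt N$,
\[
e_{n+1}-e_n\le\log N+C .
\]
\end{lemma}

\begin{proof}
Put $t=n/N$, $u=u_n$, and $V(z)=\int\log|z-w||u(w)|^2dA(w)$. Formula \eqref{eq:Pn} and the two-point function $R_n(z)R_n(w)-|K_n(z,w)|^2$ give
\begin{equation}\label{eq:increment}
e_{n+1}-e_n=\Bigl(2\int VR_n\,dA-2N\int Q|u|^2dA-\log h_n\Bigr)+2\sum_{j<n}\mathcal E(u_j\bar u),
\end{equation}
where $\mathcal E(f)=-\iint\log|z-w|f(z)\overline{f(w)}\,dA\,dA$. We show that each of the two terms is at most $\frac12\log N+C$.

\emph{The direct term.} Put $\gamma(x,\theta)=\varphi_t^{-1}(e^{x+i\theta})$ in a fixed collar. Uniformly in $z$,
\[
\int_0^{2\pi}\bigl|\log|z-\gamma(x,\theta)|-\log|z-\gamma(0,\theta)|\bigr|\,d\theta\le C|x| .
\]
Indeed, the $x$-derivative is the double-layer kernel of a smooth curve, whose $L^1$ norm is bounded uniformly in $z$. By \eqref{eq:ridge} and \eqref{eq:angle}, $V$ thus differs from the potential of harmonic measure on $\partial D_t$ by $O(N^{-1/2}(1+\log^+|z|))$. That potential equals $\log r_t$ on $D_t$ and $\log r_t+\log|\varphi_t|$ outside. Hence
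\[
|V-\log r_t|\le C\bigl(N^{-1/2}+\dist(\cdot,D_t)\bigr).
\]
Since $R_ndA$ and $N\mu_t$ have equal mass, \eqref{eq:Rmass} gives
\[
\int VR_n\,dA\le N\int V\,d\mu_t+C=N\int(\widehat Q_t-C_t)|u|^2dA+C .
\]
Now use $\widehat Q_t\le Q$ and \eqref{eq:h}.

\emph{The exchange term.} Each $u_j\bar u$ has integral zero. With $E_\xi(z)=e^{i\xi\cdot z}$ for $\xi\in\mathbb R^2$, Plancherel's theorem gives
\[
\sum_{j<n}\mathcal E(u_j\bar u)=\frac1{2\pi}\int\frac{\sigma(\xi)}{|\xi|^2}\,d^2\xi,
\qquad\sigma(\xi)=\|\Pi_nE_\xi u\|^2 .
\]
The region $|\xi|\le1$ contributes $O(1)$, because $\sigma(\xi)\le\|(E_\xi-1)u\|^2\le C|\xi|^2$. The region $|\xi|\ge\sqrt N$ also contributes $O(1)$, because $\int\sigma\,d^2\xi=C\int R_n|u|^2dA\le CN$.

Let $1\le|\xi|\le\sqrt N$. Split $\psi(\theta)=E_\xi(\gamma(0,\theta))$ as $\psi_++\psi_-$, with nonnegative and negative Fourier modes respectively. We have $|\psi|=1$ and $|\psi''|\le C|\xi|^2$. A smooth dyadic block of $\psi_+$ at frequency $2^k$ is therefore bounded by $C\min(1,|\xi|^24^{-k})$. Bernstein's inequality gives
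\[
\|\psi_+'\|_\infty\le C\sum_{k\ge0}2^k\min(1,|\xi|^24^{-k})\le C|\xi| .
\]
So $\overline{\psi_+}$ is the boundary value of a bounded holomorphic function $G$ on the exterior of $D_t$, and $G$ extends to $\CC$ with Lipschitz constant $C|\xi|$. Since $\Pi_nu=0$, the adjoint of \eqref{eq:hankel} gives $\|\Pi_n\bar Gu\|\le C|\xi|/\sqrt N$.

The function $E_\xi-\bar G$ is $C|\xi|$-Lipschitz and equals $\psi_-$ on $\partial D_t$. By \eqref{eq:ridge} and \eqref{eq:angle},
\[
\|(E_\xi-\bar G)u\|\le\|\psi_-\|_{L^2(\omega)}+C|\xi|/\sqrt N .
\]
Thus $\sigma(\xi)\le\|\psi_-\|^2_{L^2(\omega)}+C|\xi|/\sqrt N$. Replacing $\xi$ by $-\xi$ conjugates $\psi$ and exchanges its positive and negative modes. Therefore
\[
\sigma(\xi)+\sigma(-\xi)\le1+C|\xi|/\sqrt N .
\]
This region contributes at most $\frac12\log\sqrt N+C$. The factor $2$ in \eqref{eq:increment} gives the required bound.
\end{proof}

\subsection{The entropy of the dominated rule}\label{sec:entropyupper}
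Let $M\le\sqrt N$ and $b=R_\bd/M$. Take the rule of Proposition~\ref{prop:dominated}, and label $Z$ in uniformly random order. Let $\beta_Y$ be the conditional law of $z_1$ in the plane. Relative entropy with respect to a product measure is superadditive, so
\[
M\,\E H(\beta_Y\mid b\,dA)\le\E\log\frac{f(Z\mid Y)}{M!\prod_ab(z_a)} .
\]
Hadamard's inequality gives $P_\bd(Z)\le\prod_aMb(z_a)$. By \eqref{eq:dominated} and exactness, the right side is at most
\[
\log2+\frac{e_{N+M}-e_N}2+\frac M2\log M-\log M!-\frac M2\int b\log b\,dA .
\]
Comparing $b$ with the density proportional to $e^{-\sqrt Nd_1}$, and using Proposition~\ref{prop:weak}, gives $-\int b\log b\,dA\le-\frac12\log N+C$. Lemma~\ref{lem:energy} and $\log M!\ge M\log M-M$ now yield
\[
\E H(\beta_Y\mid b\,dA)\le\tfrac12\log N-\tfrac12\log M-\tfrac14\log N+C=\tfrac14\log\frac N{M^2}+C .
\]
Projection by $\Theta$ does not increase relative entropy. By \eqref{eq:angle}, the projection of $b\,dA$ has bounded density with respect to $\omega$. This completes the proof of Theorem~\ref{thm:entropy}.\qed

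\subsection{Smoothing a large batch}\label{sec:smooth}
We prove Theorem~\ref{thm:threshold}(b). Choose an integer $k$ with $\sqrt N\ll k\ll M$. Divide the circle into equal arcs $I_1,\dots,I_k$, and put
\[
S_i=\{0<x<x_0,\ \Theta\in I_i\},\qquad S=\bigcup_iS_i,\qquad n_i=\#(X\cap S_i).
\]
The old spectrum has $O(\sqrt N)$ points in $S$ on average, by \eqref{eq:Rmass}. Most sectors therefore contain none. Let $\Omega_i$ be the event $Y\cap S_i=\emptyset$.

Start with any exact rule and modify it successively for $i=1,\dots,k$. On $\Omega_i$, replace $X\cap S_i$ by a fresh sample from its conditional law given $X\setminus S_i$ and $\Omega_i$, computed under the current coupling. Each step leaves $Y$ unchanged and preserves both the law of $X$ and the inclusion $Y\subset X$. The final rule is thus exact. Later steps do not change the pair $(Y,X\cap S_i)$.

Since $M\gg\sqrt N$, the bound \eqref{eq:ridge} gives $\E\#(Z\setminus S)=o(M)$. Together with \eqref{eq:angle} and \eqref{eq:R}, this gives $\E n_i\le CM/k$ and $\sum_i|\E n_i-M/k|=o(M)$. Counts in a determinantal process satisfy $\Var n_i\le\E n_i$. Hence
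\[
\sum_i\E|n_i-M/k|\le C\sqrt{kM}+o(M)=o(M).
\]
Define the signed measure
\[
\Xi_i=\sum_{z\in X\cap S_i}\delta_{\Theta(z)}-n_ik\,\omega|_{I_i}.
\]
It now suffices to prove $\sum_i\E\|\E[\Xi_i\mid Y]\|_1=o(M)$.

Just after step $i$, on $\Omega_i$, the configurations $X\cap S_i$ and $Y$ are conditionally independent given $X\setminus S_i$. Since $\|\Xi_i\|_1\le2n_i$, we get
\[
\E\|\E[\Xi_i\mid Y]\|_1\le\E\|\E[\Xi_i\mid X\setminus S_i]\|_1+4\E[n_i\mathbf 1_{\Omega_i^c}] .
\]
The last terms sum to at most
\[
4\Bigl(\sum_i\E n_i^2\Bigr)^{1/2}\Bigl(\sum_i\PP(\Omega_i^c)\Bigr)^{1/2}\le CM(\sqrt N/k)^{1/2}=o(M).
\]

The remaining terms depend only on $\PP_{N+M}$. Given $X\setminus S_i$, the number $n_i$ is fixed, and the points in $S_i$ have density proportional to $P_{N+M}$. Differentiate their conditional intensity and apply the Poincar\'e inequality on $I_i$. This gives
\begin{equation}\label{eq:poincare}
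\sum_i\E\|\E[\Xi_i\mid X\setminus S_i]\|_1\le\frac Ck\,\E\sum_{z\in X\cap S}\bigl(1+|\nabla_z\log P_{N+M}(X)|\bigr).
\end{equation}
Put $\mathcal Du_j=\partial u_j-Nu_j\partial Q$. Expanding the determinant along the variable $z$ shows that
\[
\E\sum_{z\in X\cap S}|\nabla_z\log P_{N+M}(X)|^2=4\int_S\sum_{j<N+M}|\mathcal Du_j|^2dA .
\]
Cauchy's estimate gives $|\mathcal Du_j(z)|^2\le CN^2\int_{|w-z|<N^{-1/2}}|u_j|^2dA$. The $N^{-1/2}$-neighbourhood of $S$ contains $O(M)$ points of $X$ on average, so the last display is at most $CNM$. By the Cauchy--Schwarz inequality, \eqref{eq:poincare} is at most $CM\sqrt N/k=o(M)$.\qed

\section{Conclusion}\label{sec:conclusion}

For a regular analytic droplet, freezing the old eigenvalues is compatible with exact equilibrium. The weak harmonic-measure limit of \cite{Ale} then holds for all $1\ll M\ll N$. Its total-variation version is impossible for $M\ll\sqrt N$ and attainable for $\sqrt N\ll M\ll N$. Thus, for small batches, growth models in which particles arrive according to harmonic measure independently of the microscopic configuration cannot reproduce the normal-matrix ensemble exactly.

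Several questions remain. We have not determined the optimal constant in Theorem~\ref{thm:entropy}, which lies in $[\frac18,\frac14]$ if it exists. At $M\asymp\sqrt N$, our results do not decide whether convergence in total variation is possible. The rules constructed here come from an existence theorem and do not provide a sampling algorithm. Finally, the lower bounds use exactness. They make no assertion about the particular quenched rule of \cite{Ale}, which does not impose equilibrium.

\appendix
\section{The Laplace transform of the edge modes}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Put $g(w)=\sum g_mw^m$, $\|g\|^2=\sum m|g_m|^2$ and $|g|_2^2=\sum|g_m|^2$. Let $G=g\circ\zeta$ and $f=G+\bar G$. For $0\le\alpha\le1$, set
\[
\Phi=2NQ-\alpha f,\qquad\lambda=2N\Delta Q .
\]
Let $\Pi$ be the projection of $L^2(e^{-\Phi}dA)$ onto polynomials of degree less than $n$. Let $R$ be the intensity of the corresponding ensemble with respect to $dA$, and let $v_\alpha$ be the variance of $\sum_if(z_i)$ in it. The logarithm to be estimated equals $\int_0^1(1-\alpha)v_\alpha\,d\alpha$. It suffices to prove
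\begin{equation}\label{eq:goal}
v_\alpha=2\|g\|^2+O\bigl(\delta\|g\|^2+|g|_2^2\bigr)
\end{equation}
for an arbitrarily small $\delta$. We choose a large $A$ in terms of $\delta$, then a small $\eta$, and finally take $N$ large. The implied constants do not depend on these choices.

\emph{The tilted density.} The hypotheses give $|g'|\le\eta\sqrt N$ and $|g''|\le\eta^2N$ on the closed unit disc. By \eqref{eq:zeta}, $|\nabla^2G|\le C\eta N$ near $D$. Hence $\Delta\Phi=(1+O(\eta))\lambda$ on $D_t$, and Lemma~\ref{lem:hormander} applies.

On the disc of radius $A/\sqrt N$ about $z\in D$, Taylor's formula gives
\[
\Phi(w)=2\Re \mathcal H(w)+\lambda(z)|w-z|^2+O(A^2\eta+A^3N^{-1/2}),
\]
with $\mathcal H$ a holomorphic polynomial. The mean value inequality gives $R(z)\le(1+\delta)\lambda(z)$.

If the disc lies in $D$, multiply $e^{\mathcal H}$ by a cutoff supported in the disc and equal to $1$ on the disc of half the radius. By Lemma~\ref{lem:hormander}, this function is within squared distance $CN^{-1}e^{-cA^2}$ of a polynomial $q$ of degree less than $n$. The mean value inequality applied to the difference gives $|q(z)|^2e^{-\Phi(z)}=1+O(e^{-cA^2})$. Also, the squared norm of $q$ is at most $(1+\delta)/\lambda(z)$. Therefore
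\begin{equation}\label{eq:tilted}
R\le C\lambda\ \text{ on }D,\qquad R=(1+O(\delta))\lambda\ \text{ on }\{-x_0\le x\le-C_1A/\sqrt N\},
\end{equation}
where $C_1$ depends only on $Q$.

\emph{The test function.} Divide $D$ into the annulus in \eqref{eq:tilted}, the thin layer outside it, and the core inside it. On the core, $|\zeta|\le e^{-x_0}$, so $|\nabla G|+|\nabla^2G|\le C|g|_2$. On every circle of radius at most $1$ about the origin, the mean of $|g'|^2$ is at most $\eta\sqrt N\|g\|^2$. The layer thus contributes $O(A\eta\|g\|^2)$ to $\int|\nabla G|^2dA$.

On the annulus, $G=g(\bar\varphi)$, so $\partial G=0$. Since $\int_{|w|<1}|g'|^2dA=\|g\|^2$, conformal invariance and \eqref{eq:tilted} give
\begin{equation}\label{eq:I}
\begin{aligned}
I:=\int_D|\bar\partial G|^2\frac R\lambda\,dA&=\|g\|^2+O(\delta\|g\|^2+|g|_2^2),\\
\int_D|\partial G||\bar\partial G|\frac R\lambda\,dA&=O(\delta\|g\|^2+|g|_2^2).
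\end{aligned}
\end{equation}
The same decomposition, with \eqref{eq:zeta} and $\deg g\le\eta\sqrt N$, gives
\begin{equation}\label{eq:second}
\int_D\bigl(|\nabla^2G|^2+|\nabla G|^2\bigr)dA\le C\eta N\|g\|^2 .
\end{equation}

\emph{The variance.} Put $\mathcal A=(1-\Pi)G\Pi$ and $\mathcal A'=(1-\Pi)\bar G\Pi$. All operator norms and inner products below are Hilbert--Schmidt. Both operators have squared norm $\operatorname{Tr}(\Pi|G|^2\Pi)-\|\Pi G\Pi\|^2$. Thus
\[
v_\alpha=\|\mathcal A+\mathcal A'\|^2=2\|\mathcal A\|^2+2\Re\langle\mathcal A',\mathcal A\rangle .
\]
Lemma~\ref{lem:hormander} gives $\|\mathcal A\|^2\le(1+C\eta)I$.

We approximate $\mathcal A$ by an explicit operator. Let $\psi=\bar\partial G/\lambda$, a smooth function supported in $D$. For polynomials $q$ of degree less than $n$, set
\[
\mathcal Cq=-e^{\Phi}\partial(e^{-\Phi}\psi q).
\]
Integration by parts gives $\langle F,\mathcal Cq\rangle=\int\bar\partial F\,\overline{\psi q}\,e^{-\Phi}dA$ for smooth $F$. In particular, $\mathcal Cq$ is orthogonal to all polynomials. Summing over an orthonormal basis gives
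\[
\langle\mathcal A,\mathcal C\rangle=I,\qquad
|\langle\mathcal A',\mathcal C\rangle|\le\int_D|\partial G||\bar\partial G|\frac R\lambda\,dA .
\]
The Bochner--Kodaira identity, \eqref{eq:tilted} and \eqref{eq:second} give
\[
\|\mathcal C\|^2=\int_D\bigl(|\bar\partial\psi|^2+\Delta\Phi\,|\psi|^2\bigr)R\,dA=I+O(\eta\|g\|^2).
\]
Since $I\le C\|g\|^2$, expanding the square shows that $\|\mathcal A-\mathcal C\|^2\le C\eta\|g\|^2$. Consequently
\[
v_\alpha=2I+2\Re\langle\mathcal A',\mathcal C\rangle+O(\sqrt\eta\,\|g\|^2),
\]
and \eqref{eq:I} proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson, \emph{Quantum computing and hidden variables}, Phys. Rev. A \textbf{71} (2005), 032325.
\bibitem{ABWZ} O. Agam, E. Bettelheim, P. Wiegmann and A. Zabrodin, \emph{Viscous fingering and the shape of an electronic droplet in the quantum Hall regime}, Phys. Rev. Lett. \textbf{88} (2002), 236801.
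\bibitem{Ale} O. Alekseev, \emph{Quenched growth of normal matrices and harmonic measure}, arXiv:2610.03912.
\bibitem{AHM10} Y. Ameur, H. Hedenmalm and N. Makarov, \emph{Berezin transform in polynomial Bergman spaces}, Comm. Pure Appl. Math. \textbf{63} (2010), 1533--1584.
\bibitem{AHM15} Y. Ameur, H. Hedenmalm and N. Makarov, \emph{Random normal matrices and Ward identities}, Ann. Probab. \textbf{43} (2015), 1157--1201.
\bibitem{Berestycki} N. Berestycki, \emph{An elementary approach to Gaussian multiplicative chaos}, Electron. Commun. Probab. \textbf{22} (2017), no.~27.
\bibitem{Berman} R. J. Berman, \emph{Determinantal point processes and fermions on complex manifolds: bulk universality}, arXiv:0811.3341.
\bibitem{BDHK} P. Bourgade, G. Dubach, L. Hartung and A. Keles, \emph{Fisher--Hartwig asymptotics for non-Hermitian random matrices}, arXiv:2512.09123.
\bibitem{CDY} D. Chafa\"i, B. Dadoun and P. Youssef, \emph{Monotonicity of the logarithmic energy for random matrices}, arXiv:2212.06090.
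\bibitem{DRSV} B. Duplantier, R. Rhodes, S. Sheffield and V. Vargas, \emph{Critical Gaussian multiplicative chaos: convergence of the derivative martingale}, Ann. Probab. \textbf{42} (2014), 1769--1808.
\bibitem{Goldman} A. Goldman, \emph{The Palm measure and the Voronoi tessellation for the Ginibre process}, Ann. Appl. Probab. \textbf{20} (2010), 90--128.
\bibitem{HM} H. Hedenmalm and N. Makarov, \emph{Coulomb gas ensembles and Laplacian growth}, Proc. Lond. Math. Soc. \textbf{106} (2013), 859--907.
\bibitem{HW} H. Hedenmalm and A. Wennman, \emph{Planar orthogonal polynomials and boundary universality in the random normal matrix model}, Acta Math. \textbf{227} (2021), 309--406.
\bibitem{Kellerer} H. G. Kellerer, \emph{Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen}, Math. Ann. \textbf{144} (1961), 323--344.
\bibitem{Lyons03} R. Lyons, \emph{Determinantal probability measures}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{98} (2003), 167--212.
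\bibitem{Lyons14} R. Lyons, \emph{Determinantal probability: basic properties and conjectures}, Proc. ICM 2014, arXiv:1406.2707.
\bibitem{MO} J. M\o ller and E. O'Reilly, \emph{Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness}, arXiv:1806.07347.
\bibitem{RV} B. Rider and B. Vir\'ag, \emph{The noise in the circular law and the Gaussian free field}, Int. Math. Res. Not. (2007), rnm006.
\bibitem{Strassen} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. \textbf{36} (1965), 423--439.
\bibitem{WS} T. A. Witten and L. M. Sander, \emph{Diffusion-limited aggregation, a kinetic critical phenomenon}, Phys. Rev. Lett. \textbf{47} (1981), 1400--1403.
\end{thebibliography}

\end{document}
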